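# A SHORT PROOF OF LOWER SEMICONTINUITY FOR THE ε-VECTOR EQUILIBRIUM PROBLEM UNDER STRICT PROPER QUASICONCAVITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kimura, Liou and Yao stated that the solution mapping of the ε-vector equilibrium problem is lower semicontinuous if the feasible set is compact and convex, the problem is solvable for every ε in the interior of the ordering cone $C$, and the bifunction is $C$-continuous in its second variable and strictly $(-C)$-properly quasiconvex in its first. We prove this theorem in two short steps, directly from the definitions. Their companion statement, which assumes strict $C$-quasiconcavity instead, is false with the definition they give. We present a counterexample and show that the same two steps prove a corrected version.

**Key words:** *ε-vector equilibrium problem, solution mapping, lower semicontinuity, C-continuity, C-proper quasiconvexity*

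**Mathematics Subject Classification:** *49J40, 49K40, 90C31*

---

## 1 Introduction

An approximate solution is more useful if a small change of the tolerance leaves some approximate solution close to it. This property is the lower semicontinuity of the solution mapping. Starting from Loridan's ε-efficiency [9], Kimura, Liou and Yao [7] studied it for vector equilibrium problems.

Related results were later obtained for parametric problems by Kimura and Yao [8] and by Anh and Khanh [2]. Anh, Duoc and Tam [1] treated approximate solutions in locally convex spaces by linear scalarization. Han and Huang [5] treated exact and approximate fixed points in normed spaces, by arguments with segments and sequences. For systems of scalar inequalities, the principle that stability follows from the density of strictly feasible points goes back to Evans and Gould [4]; see also Hogan [6].

Throughout, $X$ and $Z$ are real topological vector spaces, and $C\subset Z$ is a convex cone which is solid, that is, $\operatorname{int}C\neq\emptyset$. We write $\operatorname{cl}A$ for the closure of $A$, and $(x,x')$ for the open segment between distinct points $x$ and $x'$. Let $\emptyset\ne K\subset X$ and $f:K\times K\to Z$. Given $\varepsilon\in\operatorname{int}C$, the ε-vector equilibrium problem asks for $x\in K$ with

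$$(\varepsilon\text{-VEP})\qquad f(x,y)+\varepsilon\notin-\operatorname{int}C\quad\text{for all }y\in K.$$

Putting $D:=Z\setminus(-\operatorname{int}C)$, we can write its solution set as

$$\Omega(\varepsilon)=\{x\in K: f(x,y)+\varepsilon\in D\text{ for all }y\in K\}.$$

The main results of [7] are two statements on the lower semicontinuity of $\Omega$. Both assume that $K$ is compact and convex, that each $f(x,\cdot)$ is $C$-continuous, and that $\Omega$ has nonempty values. They differ in the condition on $f(\cdot,y)$.

- Theorem 3.11 of [7] assumes strict $(-C)$-proper quasiconvexity. We prove it in full as Theorem 3.1, without the assumptions of [7] that $X$ is Hausdorff and $C$ is pointed.
- Theorem 3.10 of [7] assumes strict $C$-quasiconcavity. It is false as printed (Example 3.4). Theorem 3.5 proves it under a strengthened concavity condition, the one that its original proof actually uses.

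The proof moves a solution slightly towards a solution with a smaller tolerance, which creates a margin at every $y$. Half of that margin then absorbs a change of $y$, and the other half absorbs a change of $\varepsilon$. The move along a segment is taken from [7], and the finite covering is the familiar argument of the tube lemma. Our contribution is to join them through one inclusion, (3.1) below, so that no auxiliary theory is needed. No result from the literature is used in our proofs.

## 2 Preliminaries

Because $C$ is a convex cone, $\tfrac12\operatorname{int}C=\operatorname{int}C$ and $C+\operatorname{int}C\subset\operatorname{int}C$. It follows that

$$D+\operatorname{int}C\subset D. \tag{2.1}$$

Indeed, if $k\in\operatorname{int}C$ and $d+k\in-\operatorname{int}C$, then $d=(d+k)-k\in-\operatorname{int}C$.

**Definition 2.1** ($C$-continuity, [10]; [7, Definition 2.5(ii)]). A function $h:K\to Z$ is *$C$-continuous on $K$* if, for all $y\in K$ and $k\in\operatorname{int}C$, there is an open neighborhood $U$ of $y$ in $K$ such that

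$$h(v)\in h(y)-k+\operatorname{int}C\quad\text{for all }v\in U.$$

**Definition 2.2** (strict proper quasiconvexity, [11]; [7, Definition 2.2]). Let $K$ be convex. A function $h:K\to Z$ is *strictly $(-C)$-properly quasiconvex on $K$* if, for all distinct $x,x'\in K$ and all $u\in(x,x')$,

$$h(u)\in h(x)+\operatorname{int}C\quad\text{or}\quad h(u)\in h(x')+\operatorname{int}C.$$

The word "distinct" is left implicit in [7]. Omitting it only strengthens the condition, so Theorem 3.1 covers either reading.

**Definition 2.3** (strict $C$-quasiconcavity, [7, Definition 2.3]). Let $K$ be convex. A function $h:K\to Z$ is *strictly $C$-quasiconcave on $K$* if $\{x\in K:h(x)\notin z-\operatorname{cl}C\}$ is convex, possibly empty, for every $z\in Z$.

**Definition 2.4** ([3]). The mapping $\Omega$ is *lower semicontinuous* (l.s.c.) at $\varepsilon$ if every open set that meets $\Omega(\varepsilon)$ also meets $\Omega(\eta)$ for all $\eta$ in some neighborhood of $\varepsilon$. It is l.s.c. on $\operatorname{int}C$ if this holds at every $\varepsilon\in\operatorname{int}C$.

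## 3 Main Results

We begin with [7, Theorem 3.11].

**Theorem 3.1.** *Let $X$ and $Z$ be real topological vector spaces, $C\subset Z$ a solid convex cone, $K$ a nonempty subset of $X$, and $f:K\times K\to Z$. Assume that:*

(i) *$K$ is compact and convex;*

(ii) *$f(x,\cdot)$ is $C$-continuous on $K$ for every $x\in K$;*

(iii) *$f(\cdot,y)$ is strictly $(-C)$-properly quasiconvex on $K$ for every $y\in K$;*

(iv) *$\Omega(\varepsilon)\neq\emptyset$ for every $\varepsilon\in\operatorname{int}C$.*

*Then $\Omega$ is l.s.c. on $\operatorname{int}C$.*

*Proof.* Let $\varepsilon\in\operatorname{int}C$, let $V\subset X$ be open, and let $x\in V\cap\Omega(\varepsilon)$.

*Step 1.* Take $x'\in\Omega(\varepsilon/2)$, and choose $\lambda\in(0,1)$ so small that $u:=x+\lambda(x'-x)$ lies in $V$. Then $u\in K$, and

$$f(u,y)+\varepsilon\in D+\operatorname{int}C\quad\text{for all }y\in K. \tag{3.1}$$

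Indeed, $f(x',y)+\varepsilon\in D+\varepsilon/2$, which gives (3.1) if $x=x'$. Otherwise (3.1) follows from (iii), since $f(x,y)+\varepsilon$ and $f(x',y)+\varepsilon$ both lie in $D$.

*Step 2.* For each $y\in K$, use (3.1) to pick $k_y\in\operatorname{int}C$ with $f(u,y)+\varepsilon-2k_y\in D$. By (ii), $y$ has an open neighborhood $U_y$ in $K$ such that

$$f(u,v)\in f(u,y)-k_y+\operatorname{int}C\quad\text{for all }v\in U_y.$$

Choose a finite set $F\subset K$ such that the sets $U_y$, $y\in F$, cover $K$. Then

$$N:=\operatorname{int}C\cap\bigcap_{y\in F}(\varepsilon-k_y+\operatorname{int}C)$$

is a neighborhood of $\varepsilon$. Given $\eta\in N$ and $v\in K$, take $y\in F$ with $v\in U_y$. Adding the inclusions for $f(u,v)$ and $\eta$, and using (2.1), we get

$$f(u,v)+\eta\in f(u,y)+\varepsilon-2k_y+\operatorname{int}C\subset D.$$

Thus $u\in V\cap\Omega(\eta)$ for every $\eta\in N$. □

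**Remark 3.2.** The proof in [7] splits $K$ into two parts according to the alternative in Definition 2.2. It then compares two image sets by means of Luc's theorem on $C$-compact images [10], and it calls on several propositions about cones and $C$-continuity. Inclusion (3.1) is the same for both alternatives, so none of this is needed.

One could also follow the classical density scheme. That means introducing the mapping of strict solutions, proving that it is l.s.c., proving that its values are dense in those of $\Omega$, and passing to closures. The proof above needs only the single point $u$. It uses no second mapping, nets, closures or scalarizing function.

Avoiding the splitting of $K$ also removes a gap in the original argument.

**Example 3.3.** The proof of [7, Theorem 3.11] takes $x_0\in\Omega(\alpha\hat\varepsilon)$ with $0<\alpha<1$, and a point $\bar x$ between $x_0$ and some $\hat x\in\Omega(\hat\varepsilon)$. It asserts that

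$$K'=\{y\in K:f(\bar x,y)\notin f(x_0,y)+\operatorname{int}C\}$$

is closed. However, a difference of $C$-continuous functions need not be $C$-continuous.

Let $X=Z=\mathbb R$, $C=\mathbb R_+$ and $K=[0,1]$. Put $f(x,y)=|x|$ for $y\ne0$, and $f(x,0)=-|x|$. Each $f(x,\cdot)$ is lower semicontinuous, each $f(\cdot,y)$ is strictly monotone on $K$, and $0\in\Omega(\varepsilon)$ for every $\varepsilon>0$. So (i)–(iv) hold. For $\hat\varepsilon=2$, $\alpha=1/2$, $\hat x=0$, $x_0=1$ and any $\bar x\in(0,1)$, we find $K'=(0,1]$, which is not closed.

We turn to [7, Theorem 3.10], in which (iii) is replaced by strict $C$-quasiconcavity of each $f(\cdot,y)$. That statement fails already for continuous scalar functions.

**Example 3.4.** Let $X=Z=\mathbb R$, $C=\mathbb R_+$, $K=[-1,1]$ and

$$f(x,y)=\max\{x,0\}-\max\{y,0\}.$$

The function $f$ is continuous. It is nondecreasing in $x$, so every set $\{x\in K:f(x,y)>z\}$ is an interval or is empty. Hence $f(\cdot,y)$ is strictly $C$-quasiconcave in the sense of Definition 2.3. Moreover,

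$$\Omega(\varepsilon)=\begin{cases}[1-\varepsilon,1]&\text{if }0<\varepsilon<1,\\ [-1,1]&\text{if }\varepsilon\ge1.\end{cases}$$

All hypotheses of [7, Theorem 3.10] are therefore satisfied. Yet the open set $(-1,0)$ meets $\Omega(1)$ and misses $\Omega(\varepsilon)$ for every $\varepsilon<1$. Thus $\Omega$ is not l.s.c. at $1$.

The original proof of that statement begins with an inference that Definition 2.3 does not justify. We take this inference as hypothesis (iii′) below and claim no novelty for the condition. We recall conditions of this kind from [2, 8], but have not compared the exact formulations.

We need the identity

$$D+\operatorname{int}C=Z\setminus(-\operatorname{cl}C). \tag{3.2}$$

To verify it, fix $k\in\operatorname{int}C$. If $z\notin-\operatorname{cl}C$, then $z-tk\notin-\operatorname{cl}C$ for small $t>0$, so $z\in D+tk\subset D+\operatorname{int}C$. Conversely, $D+\operatorname{int}C$ misses $-C$, because $C+\operatorname{int}C\subset\operatorname{int}C$. Being open, it also misses $-\operatorname{cl}C$.

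**Theorem 3.5.** *Let $X,Z,C,K$ and $f$ be as in Theorem 3.1. Assume (i), (ii), (iv) and, in place of (iii), the following condition:*

(iii′) *for all $y\in K$, $z\in Z$ and distinct $x,x'\in K$, if $f(x,y)\notin z-\operatorname{int}C$ and $f(x',y)\notin z-\operatorname{cl}C$, then $f(u,y)\notin z-\operatorname{cl}C$ for every $u\in(x,x')$.*

*Then $\Omega$ is l.s.c. on $\operatorname{int}C$.*

*Proof.* Choose $x$, $x'$ and $u$ as in the proof of Theorem 3.1, and let $y\in K$. We have $f(x,y)\notin-\varepsilon-\operatorname{int}C$. Since $f(x',y)+\varepsilon\in D+\varepsilon/2$, identity (3.2) gives $f(x',y)\notin-\varepsilon-\operatorname{cl}C$. Hence $f(u,y)\notin-\varepsilon-\operatorname{cl}C$, trivially if $x=x'$ and by (iii′) otherwise. By (3.2) this is (3.1), and Step 2 applies unchanged. □

**Remark 3.6.** By (3.2), condition (iii) implies (iii′). In turn, (iii′) implies strict $C$-quasiconcavity of each $f(\cdot,y)$. So (iii′) lies between the hypotheses of the two statements in [7].

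Finally, Step 2 shows exactly what must be added to the hypotheses of [7, Theorem 3.10] to make its conclusion true. The criterion is a vector form of the closure condition in [4, 6].

**Corollary 3.7.** *Let $X$ and $Z$ be real topological vector spaces, $C\subset Z$ a solid convex cone, $K\subset X$ nonempty and compact, and $f:K\times K\to Z$ a function that is $C$-continuous in its second variable. Then $\Omega$ is l.s.c. at $\varepsilon\in\operatorname{int}C$ if and only if*

$$\Omega(\varepsilon)\subset\operatorname{cl}\{u\in K: f(u,y)+\varepsilon\notin-\operatorname{cl}C\text{ for all }y\in K\}.$$

*Proof.* By (3.2), the set in braces consists of the points $u\in K$ that satisfy (3.1). Let $V$ be an open set meeting $\Omega(\varepsilon)$.

If the inclusion holds, then $V$ contains such a point $u$. Step 2, which uses only (3.1), compactness and $C$-continuity, shows that $V$ meets $\Omega(\eta)$ for all $\eta$ near $\varepsilon$.

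Conversely, if $\Omega$ is l.s.c. at $\varepsilon$, then $V$ contains a point $u\in\Omega(t\varepsilon)$ for some $t\in(0,1)$. This point satisfies (3.1), because $(1-t)\varepsilon\in\operatorname{int}C$. As $V$ was arbitrary, the inclusion follows. □
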